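# THE LIMITS OF DENOISED LEAST SQUARES: WHEN DOES DENOISING BOTH VARIABLES HELP?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Regressing one denoised series on another estimates the slope consistently if the denoising is itself consistent. We ask what happens when it is not. Suppose that the measurement errors are i.i.d. with finite variance, and that each denoiser is tuned, meaning that its error is asymptotically uncorrelated with its input and its output. We find the exact interval of possible limits of the slope in terms of the two signal-to-noise ratios. A reversed sign is ruled out if and only if $\mathrm{snr}_x\,\mathrm{snr}_y\ge 1/4$. The bias is guaranteed not to exceed that of ordinary least squares if and only if $\mathrm{snr}_y^2\ge \mathrm{snr}_x^2+(\mathrm{snr}_x+1/\mathrm{snr}_x)^2/16$. We then take the denoisers to be posterior means under an arbitrary square-integrable signal law. If the error in the regressor is normal, the slope is never exaggerated. Among error laws with a positive smooth density and finite Fisher information, only the normal has this property. If both errors are normal and $\mathrm{snr}_x^2\ge1/7$, posterior means are never worse than the raw data if and only if $\mathrm{snr}_y\ge\mathrm{snr}_x$. For some weaker signals they reverse the sign, and this can happen at any ratio $\mathrm{snr}_y/\mathrm{snr}_x$ other than one.

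*Key words and phrases:* Attenuation, characterization of the normal law, Frisch bounds, measurement error, posterior mean, shrinkage.

## 1. Introduction

When two linearly related series are observed with noise, the ordinary least squares (OLS) slope is biased toward zero. Cai, Naik and Tsai (2000) proposed to denoise each series separately and to regress one result on the other. They proved that this denoised least squares (DLS) estimator is consistent when both denoisers recover their signals with vanishing mean squared error. Cui, He and Zhu (2002) obtained asymptotic distributions, and You, Zhou and Zhu (2009) removed the need for undersmoothing. These results also rest on consistent denoising.

Consistent denoising is out of reach when a signal has a positive fraction of $n$ degrees of freedom, as does an advertising schedule that switches on and off at random every few weeks. Yet the simulations of Cai, Naik and Tsai favor DLS over OLS in designs whose signal-to-noise ratios run from 0.1 to 8. Is DLS always an improvement, provided that each series is denoised well? If not, how wrong can it be?

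Earlier work on inconsistent denoising mostly concerns one variable at a time. Replacing the regressor by a calibrated prediction removes attenuation (Whittemore (1989), Carroll, Ruppert and Stefanski (1995)), although Chen, Gu and Kwon (2025) showed that this can fail under heteroscedasticity. Replacing the response by an optimal prediction biases the slope toward zero (Hyslop and Imbens (2001)). One might infer that doing both gives a slope between zero and the truth. We show that it can fall outside this range on either side.

The closest result for two predictions is that of Arieli, Babichenko, Sandomirskiy and Tamuz (2021). For a fair binary state and arbitrarily dependent information, they showed that the least possible covariance of two posterior probabilities is $-1/32$. We share their view of predictions as Hilbert space projections. Here the errors are additive and independent, and the answer depends on the noise levels. We know of no earlier sharp bounds for the slope in this setting.

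Section 2 gives the exact range of limits of DLS, extends it to multiple regression, and treats posterior means. Section 3 evaluates the bounds in the designs and the application of Cai, Naik and Tsai. Section 4 concludes, and the proofs are in the Appendix.

## 2. Limits of DLS Estimates

### 2.1. Model structure and tuned denoisers

We observe
$$x_i=\xi_i+\delta_i,\qquad y_i=\eta_i+\varepsilon_i,\qquad \eta_i=\alpha+\beta\xi_i,\qquad 1\le i\le n, \tag{2.1}$$
with $\beta\ne0$. The errors $\{\delta_i\}$ and $\{\varepsilon_i\}$ are two independent i.i.d. sequences with mean zero and finite positive variances $\sigma_\delta^2$ and $\sigma_\varepsilon^2$. The signal $\xi$ may depend on $n$. It is either nonrandom or independent of the errors.

The denoised series $x^*=H_x(x)$ and $y^*=H_y(y)$ are measurable functions of $x$ and of $y$, respectively. Write $S_{uv}=n^{-1}\sum_i(u_i-\bar u)(v_i-\bar v)$. The DLS slope is $\hat\beta^*=S_{x^*y^*}/S_{x^*x^*}$. We use two assumptions.

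**Assumption 1.** $S_{\xi\xi}\to\sigma_\xi^2$ in probability, where $0<\sigma_\xi^2<\infty$.

**Assumption 2.** The denoisers are *tuned*: $S_{x,\,\xi-x^*}$, $S_{x^*,\,\xi-x^*}$, $S_{y,\,\eta-y^*}$ and $S_{y^*,\,\eta-y^*}$ tend to zero in probability.

Put
$$s=\mathrm{snr}_x^2=\sigma_\xi^2/\sigma_\delta^2,\qquad t=\mathrm{snr}_y^2=\beta^2\sigma_\xi^2/\sigma_\varepsilon^2 .$$
The OLS slope converges to $\beta s/(1+s)$.

**Remark 1.** Assumption 2 consists of the normal equations saying that $x^*$ cannot be improved, to first order, by rescaling it or by mixing it with $x$, and likewise for $y^*$. Consistent denoisers are tuned, by the Cauchy–Schwarz inequality. So is any rule that takes values in a linear space containing $x$ and the constants, and comes within $o_p(n)$ of the least squared error in that space. The raw data are not tuned, and an inconsistent thresholding rule need not be.

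**Remark 2.** Wavelet shrinkage can be tuned from the data by the method of Blu and Luisier (2007). Let $\delta$ be normal with known variance, and let $\xi$ be nonrandom with $\|\xi\|^2=O(n)$. Let $h(x)$ be soft thresholding in an orthonormal basis at nonrandom thresholds, with $k$ coefficients retained, and put $F=(x,h(x))$. By Stein's (1981) identity, applied to each coefficient, $\hat r=S_{Fx}-\sigma_\delta^2(1,k/n)'$ estimates $S_{F\xi}$ with error $O_p(n^{-1/2})$.

Take $x^*=Fc$, where $c$ solves $S_{FF}c=\hat r$ along the eigenvectors of $S_{FF}$ with eigenvalue at least $n^{-1/2}$ and vanishes along the others. The component of $S_{F\xi}$ along an eigenvector with eigenvalue $\lambda$ is at most $(\lambda S_{\xi\xi})^{1/2}$. Hence $c=O_p(n^{1/4})$, and both $S_{x,\,\xi-x^*}$ and $S_{x^*,\,\xi-x^*}$ are $O_p(n^{-1/4})$.

### 2.2. The range of limits

Define
$$\rho_\pm=\frac{1+2t\pm\sqrt{1+(1+t)/(4s)}}{2(1+t)}. \tag{2.2}$$

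**Theorem 1.** (a) *Under Assumptions 1 and 2, the distance from $\hat\beta^*/\beta$ to $[\rho_-,\rho_+]$ tends to zero in probability.*

(b) *Fix any error laws and any nonrandom signal satisfying Assumption 1. Every point of $[\rho_-,\rho_+]$ is the probability limit of $\hat\beta^*/\beta$ for some pair of tuned linear smoothers.*

(c) *Let the $\xi_i$ be i.i.d., and let $x^*=E(\xi\mid x)$ and $y^*=E(\eta\mid y)$. As the laws of the signal and the errors vary with $s$ and $t$ fixed, the limits of $\hat\beta^*/\beta$ form a dense subset of $[\rho_-,\rho_+]$.*

**Corollary 1.** *Fix $s$ and $t$, and consider all limits $\rho$ of $\hat\beta^*/\beta$ that are possible under Assumptions 1 and 2.*

(a) *None is negative if and only if $\mathrm{snr}_x\,\mathrm{snr}_y\ge1/4$.*

(b) *None is more biased than OLS, that is, $|1-\rho|\le1/(1+s)$ always, if and only if*
$$t\ \ge\ s+\frac{(1+s)^2}{16s}. \tag{2.3}$$

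**Remark 3.** Besides shrinking the signal, a denoiser distorts its shape. The two distortions may reinforce or oppose each other, and this produces the term $(1+t)/(4s)$ in (2.2). In particular $\rho_+>1$, so overestimation is possible at all noise levels. By part (c), using the best possible denoisers does not narrow the interval.

**Remark 4.** If $x^*$ is tuned, the regression of the raw $y$ on $x^*$ is consistent, as in regression calibration. Theorem 1 therefore measures the cost of denoising the response as well. It is most relevant when only the denoised series are available.

### 2.3. Generalization to multiple regression models

Let $\eta=\alpha\mathbf 1+\Xi\beta$ and $X=\Xi+\Delta$, where $\Xi$ is $n\times p$ and $\beta\neq0$. The rows of $\Delta$ are i.i.d. with mean zero and covariance matrix $N$, and $\Xi$, $\Delta$ and $\varepsilon$ are independent. A singular $N$ allows for covariates measured without error. Let $X^*$ be a function of $X$, and let $\hat\beta^*=S_{X^*X^*}^{-1}S_{X^*y^*}$. The regressors must now be tuned jointly.

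**Assumption 3.** In probability, $S_{\Xi\Xi}$ converges to a positive definite matrix $M$, and the $p\times p$ matrices $S_{X,\,\Xi-X^*}$ and $S_{X^*,\,\Xi-X^*}$ converge to zero. The denoiser $y^*$ is tuned.

Put $v=\beta'M\beta$, $t=v/\sigma_\varepsilon^2$ and
$$Q=\frac1{4(1+t)}\Big\{v\Big(M^{-1}+\tfrac14M^{-1}NM^{-1}\Big)-\frac t{1+t}\beta\beta'\Big\}.$$
This matrix is positive definite, since $vM^{-1}\succeq\beta\beta'$.

**Theorem 2.** *Under Assumption 3, the distance from $\hat\beta^*$ to the ellipsoid*
$$\mathcal E=\Big\{\frac{1+2t}{2(1+t)}\,\beta+Q^{1/2}u:\ \|u\|\le1\Big\}$$
*tends to zero in probability. For any error laws and any nonrandom $\Xi$ with $S_{\Xi\Xi}\to M$, every boundary point of $\mathcal E$ is the limit of $\hat\beta^*$ for some linear denoisers satisfying Assumption 3.*

### 2.4. Posterior means

We return to (2.1) and ask what more can be said when the errors are normal. A *signal law* is any law on $\mathbb R^d$, for any $d$, with mean zero and $E\|\xi\|^2=d\sigma_\xi^2\in(0,\infty)$. Take $\alpha=0$ without loss of generality. For a block of length $d$ with this law, let
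$$x^*=E(\xi\mid x),\qquad y^*=E(\eta\mid y),$$
$$V_x=E\|x^*\|^2,\qquad V_y=E\|y^*\|^2,\qquad C=E\langle x^*,y^*\rangle,\qquad \rho=\frac{C}{\beta V_x}.$$
If the series consists of i.i.d. blocks, the law of large numbers shows that Assumptions 1 and 2 hold and that $\hat\beta^*/\beta\to\rho$.

**Theorem 3.** (a) *If $\delta$ is normal, then $|\rho|\le1$ for every signal law and every law of $\varepsilon$. If $\varepsilon$ is also normal and $C\neq0$, then*
$$|C|/V_x\ \le\ |\beta|\ \le\ V_y/|C|. \tag{2.4}$$

(b) *Suppose that $\delta_1$ is not normal, and has a positive, continuously differentiable density with finite Fisher information. Then $\rho>1$ for some four-point signal law on $\mathbb R^2$ and some uniform law of $\varepsilon_1$.*

**Theorem 4.** *Let $\delta$ and $\varepsilon$ be normal.*

(a) *If $t\ge s\ge1/7$, then $s/(1+s)\le\rho\le1$ for every signal law. The condition $s\ge1/7$ can be dropped if $t=s$, or if $\xi$ has independent coordinates in some orthonormal basis. If $t<s$, an i.i.d. normal signal gives $\rho=t/(1+t)<s/(1+s)$.*

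(b) *For every positive $q\ne1$ there are a signal law and error variances with $t/s=q$ and $\rho<0$.*

**Remark 5.** Frisch (1934) bracketed the slope between the forward and reverse regressions of the raw data. By (2.4), the bracket survives optimal nonlinear denoising, in absolute value. Equivalently, $R^2\le|\rho|\le1$, where $R^2=C^2/(V_xV_y)$ is the limiting coefficient of determination of the denoised regression. This bound can be estimated from the denoised series alone.

**Remark 6.** The independence condition in Theorem 4(a) covers Bayesian wavelet shrinkage with independent coefficients in one basis. Part (b) shows that some lower bound on $s$ is needed for general signal laws. It also shows that two optimal estimates of one signal, made under independent white normal noise, can be negatively correlated. By Corollary 1, such examples must have $st<1/16$.

**Remark 7.** The inequalities carry over to a stationary ergodic signal with mean zero and finite positive variance. By martingale convergence, $E(\xi_i\mid x_1,\dots,x_n)$ approaches the posterior mean given the doubly infinite series, in mean square averaged over $i$. The same holds for $y$. The ergodic theorem then gives $\hat\beta^*/\beta\to\lim_d\rho_d$ in probability, where $\rho_d$ corresponds to the law of $(\xi_1,\dots,\xi_d)$.

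## 3. Numerical Properties

### 3.1. Two designs

Cai, Naik and Tsai (2000) considered the designs $\mathrm{snr}_y=\mathrm{snr}_x$ and $\mathrm{snr}_y=10-\mathrm{snr}_x$. Table 1 evaluates (2.2) at points of each. The entries are limits computed from the formula, not simulation results.

Table 1. Limits of the estimated slope divided by $\beta$.

| $\mathrm{snr}_x$ | $\mathrm{snr}_y$ | OLS | $\rho_-$ | $\rho_+$ |
|---|---|---|---|---|
| 0.1 | 0.1 | 0.010 | −2.031 | 3.041 |
| 0.5 | 0.5 | 0.200 | 0.000 | 1.200 |
| 1 | 1 | 0.500 | 0.444 | 1.056 |
| 3 | 3 | 0.900 | 0.893 | 1.007 |
| 0.1 | 9.9 | 0.010 | 0.744 | 1.246 |
| 1 | 9 | 0.500 | 0.966 | 1.022 |
| 8 | 2 | 0.985 | 0.799 | 1.001 |

In the first design (2.3) never holds, so tuning alone does not guarantee an improvement. Posterior means with normal errors are nevertheless never worse than OLS there, by Theorem 4(a). In the second design (2.3) holds for $0.1\le\mathrm{snr}_x\le4.9$. For $\mathrm{snr}_x>5$, even posterior means with normal errors can lose to OLS.

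### 3.2. The advertising example

For their advertising data, Cai, Naik and Tsai estimated $\mathrm{snr}_x=1.78$ and $\mathrm{snr}_y=2.60$. These values satisfy (2.3) and give $[\rho_-,\rho_+]=[0.854,1.017]$, against $0.760$ for OLS. For tuned denoisers, the limiting ratio of the DLS slope to the OLS slope therefore lies between 1.12 and 1.34. The reported ratio is $1.383/0.927=1.49$. The excess may reflect sampling error with 128 observations, untuned denoisers, or a departure from (2.1). Our limits do not distinguish among these.

## 4. Conclusion

For tuned denoisers, the two signal-to-noise ratios determine exactly how far DLS can be from the true slope, when its sign is safe, and when it is sure to be no worse than OLS. Posterior means with normal errors never exaggerate the slope. They do no harm when the response is at least as clean as the regressor and $\mathrm{snr}_x^2\ge1/7$. The thresholds in Corollary 1 are sharp. We do not know the best constant in place of $1/7$, only that it is positive.

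## Appendix. Proofs

### A.1. Proof of Theorem 2, Theorem 1(a, b) and Corollary 1

*Passage to the limit.* Consider the Gram matrix, with respect to $S$, of the columns of $\Xi,\Delta,\varepsilon,X^*,y^*$. It is tight, because
$$\operatorname{tr}S_{X^*X^*}=\operatorname{tr}S_{X^*\Xi}+o_p(1)\le(\operatorname{tr}S_{X^*X^*}\operatorname{tr}S_{\Xi\Xi})^{1/2}+o_p(1),$$
and likewise for $y^*$. Given $(\Xi,\Delta)$, the vector $S_{X^*\varepsilon}$ has mean zero and covariance matrix $\sigma_\varepsilon^2S_{X^*X^*}/n$, so it tends to zero. The same argument applies to $S_{\Xi\varepsilon}$, $S_{\Delta\varepsilon}$, $S_{\Xi\Delta}$ and $S_{y^*\Delta}$.

Hence every subsequential limit in distribution is almost surely the Gram matrix of Euclidean vectors, denoted by the same letters, such that
$$\Xi'\Xi=M,\quad\Delta'\Delta=N,\quad\|\varepsilon\|^2=v/t,\quad \Delta\perp\Xi,y^*,\quad\varepsilon\perp\Xi,\Delta,X^*, \tag{A.1}$$
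$$\Xi-X^*\perp X,X^*,\qquad \eta-y^*\perp y,y^*. \tag{A.2}$$
Here $X=\Xi+\Delta$, $\eta=\Xi\beta$ and $y=\eta+\varepsilon$. The matrix $W=X^{*\prime}X^*$ is nonsingular, since $X'X^*=X'\Xi=M$. By the continuous mapping theorem, it suffices to show that $b=W^{-1}X^{*\prime}y^*$ lies in $\mathcal E$.

*The bound.* Fix $c\ne0$, and put $k=W^{-1}c$, $k_0=M^{-1}c$ and $w=X^*k$. By (A.2), $\Xi'w=c$. Therefore
$$w=\Xi k_0+\Delta j+g,\qquad g\perp\Xi,\Delta,\varepsilon,$$
for some $j$. Computing $X'w$ in two ways gives $Mk=c+Nj$. Thus $\|w\|^2=c'k=c'k_0+k_0'Nj$. By orthogonality, also $\|w\|^2=c'k_0+j'Nj+\|g\|^2$. Hence
$$\|g\|^2=(k_0-j)'Nj\le k_0'Nk_0/4. \tag{A.3}$$

Let $P$ be the projection onto the orthogonal complement of $y$, and let $r=\eta-y^*$. Then $P\eta=\eta-ty/(1+t)$ and $\|P\eta\|^2=v/(1+t)$. The second condition in (A.2) is equivalent to
$$r=Pr,\qquad\|r-P\eta/2\|=\|P\eta\|/2. \tag{A.4}$$
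Put $w_0=\Xi k_0+g$. Since $r\perp\Delta$, we have $c'(\beta-b)=\langle w,r\rangle=\langle w_0,r\rangle$. Moreover,
$$\langle w_0,P\eta\rangle=\frac{c'\beta}{1+t},\qquad \|Pw_0\|^2=c'k_0+\|g\|^2-\frac{t(c'\beta)^2}{(1+t)v}.$$
It follows from (A.3) and (A.4) that
$$\Big|c'(\beta-b)-\frac{c'\beta}{2(1+t)}\Big|=|\langle Pw_0,\,r-P\eta/2\rangle|\le\tfrac12\|Pw_0\|\,\|P\eta\|\le(c'Qc)^{1/2}. \tag{A.5}$$
As $c$ is arbitrary, $b\in\mathcal E$.

*Attainment.* Start from $\Xi,\Delta,\varepsilon$ as in (A.1) and a unit vector $\zeta$ orthogonal to all of them. Put
$$g=\tfrac12(k_0'Nk_0)^{1/2}\zeta,\qquad f=\tfrac12\Xi k_0+g,$$
and let $X^*$ be the columnwise projection of $\Xi$ onto $\operatorname{span}(X,f)$. Put $k=k_0+M^{-1}Nk_0/2$ and $w=Xk_0/2+f$. Then
$$X'\Xi k=X'w=c+Nk_0/2,\qquad f'\Xi k=f'w=c'k_0/2+k_0'Nk_0/4.$$
Hence $X^*k=w$ and $Wk=\Xi'w=c$. So $w$ is the vector used above, and (A.3) is an equality.

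Next choose any $r$ in $P\operatorname{span}(\Xi,\zeta)$ satisfying (A.4), and put $y^*=\eta-r$. Then $y^*=\lambda y+\tilde f$ for some scalar $\lambda$ and some $\tilde f\in\operatorname{span}(\Xi,\zeta)$, and (A.1) and (A.2) hold. Taking $r-P\eta/2$ parallel to $\pm Pw_0$ gives equality throughout (A.5), with either sign. As $c$ varies, we obtain every boundary point of $\mathcal E$. When $p=1$, the admissible $r$ form a circle, so every intermediate value occurs too.

At sample size $n$, take a nonrandom $\zeta$ with $S_{\zeta\zeta}=1$ and $S_{\zeta\Xi}=0$, and form the same linear combinations. This gives affine denoisers with the required limiting Gram matrix. To make them linear, multiply $f$ by $S_{f,Xk_0}/S_{f,\Xi k_0}$ and, if $\tilde f\ne0$, multiply $\tilde f$ by $S_{\tilde fy}/S_{\tilde f\eta}$. Both ratios tend to one, because their denominators have nonzero limits. Indeed $f'\Xi k_0=c'k_0/2>0$, and $r\perp\tilde f$ gives $(1-\lambda)\langle\tilde f,\eta\rangle=\|\tilde f\|^2$. This proves Theorem 2.

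For $p=1$ we have $\mathcal E=\beta[\rho_-,\rho_+]$, which gives Theorem 1(a, b). The numbers $1-\rho_\pm$ are the roots of
$$G(z)=(1+t)z^2-z-1/(16s).$$
They have opposite signs, and the positive root $1-\rho_-$ has the larger modulus. The two parts of Corollary 1 are thus the conditions $G(1)\ge0$ and $G(1/(1+s))\ge0$. ∎

In the remaining proofs we replace $y$ by $(y-\alpha\mathbf 1)/\beta$, so that $\alpha=0$ and $\beta=1$.

### A.2. Proof of Theorem 1(c)

We use a standard fact (compare Boylan (1971)).

**Lemma 1.** *If $\vartheta_h\to\vartheta$ in $L^2$ and $\Pr(O_h\ne O)\to0$, then $E(\vartheta_h\mid O_h)\to E(\vartheta\mid O)$ in $L^2$.*

*Proof.* Let $P_h$ and $P$ be the two conditional expectation operators. They are contractions, so we may assume that $\vartheta_h=\vartheta$ is bounded. Since $P_h\vartheta$ is a uniformly bounded function of $O_h$, it is within $o(1)$ in $L^2$ of a function of $O$. Thus $(I-P)P_h\vartheta\to0$, and likewise $(I-P_h)P\vartheta\to0$. Now use
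$$\|P_h\vartheta-P\vartheta\|^2=\langle\vartheta,\,(I-P)P_h\vartheta+(I-P_h)P\vartheta\rangle.\qquad∎$$

The limits in question lie in $[\rho_-,\rho_+]$ by part (a). Fix a point of this interval. In the construction of Section A.1 that attains it, $x^*$ and $y^*$ are the projections of $\xi$ onto $\operatorname{span}(x,f)$ and $\operatorname{span}(y,\tilde f)$. Realize $\xi,\zeta,\delta,\varepsilon$ as independent centered normal scalars with the same Gram matrix. Then $x^*=E(\xi\mid x,f)$ and $y^*=E(\xi\mid y,\tilde f)$.

By martingale convergence, we may replace $f$ and $\tilde f$ by functions $U$ and $V$ of them with values in $\{0,\dots,m-1\}$, for some $m$, changing $x^*$ and $y^*$ arbitrarily little in $L^2$.

We now store $U$ and $V$ in the last digits of the signal. For $h>0$, let $K$ be the least integer with
$$K\ge\xi/h,\qquad K\equiv U \pmod m,\qquad K\equiv V\pmod{m+1}.$$
It exists by the Chinese remainder theorem, and $\xi_h=hK$ satisfies $|\xi_h-\xi|\le m(m+1)h$. Let $\delta_h$ be $\delta$ rounded to the nearest multiple of $mh$, and let $\varepsilon_h$ be $\varepsilon$ rounded to the nearest multiple of $(m+1)h$. The variance of a rounded normal variable is continuous in its scale. So, after rescaling $\delta$ and $\varepsilon$ by factors $1+O(h)$ before rounding, the squared signal-to-noise ratios are exactly $s$ and $t$.

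The observation $x_h=\xi_h+\delta_h$ determines $U$. Put $\tilde x_h=x_h+mhR$, with $R$ independent and uniform on $(-1/2,1/2)$. The pairs $(\tilde x_h,U)$ and $(x_h,R)$ determine each other, so $E(\xi_h\mid x_h)=E(\xi_h\mid\tilde x_h,U)$.

Given $(\xi,\zeta)$, the density of $\tilde x_h$ is a shifted histogram of a normal density, and it converges in $L^1$ to that of $x$. We can therefore couple the two so that $\Pr(\tilde x_h\ne x)\to0$. Do the same for $y$, conditionally independently. By Lemma 1, the two posterior means converge in $L^2$ to $E(\xi\mid x,U)$ and $E(\xi\mid y,V)$. Their regression slope thus comes arbitrarily close to the chosen point. ∎

### A.3. Proof of Theorem 3

Draw $\tilde\xi$ from the conditional law of $\xi$ given $y$, using independent randomness. The pair $(\xi,\tilde\xi)$ is exchangeable and independent of $\delta$. Also $V_x=E\langle x^*,\xi\rangle$ and $C=E\langle x^*,\tilde\xi\rangle$.

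(a) Rescale so that $\sigma_\delta=1$. Let $f$ and $\varphi$ be the densities of $x$ and $\delta$, and put
$$\Psi(z)=\log\{f(z)/\varphi(z)\}=\log E\exp\{\langle z,\xi\rangle-\|\xi\|^2/2\}.$$
This function is convex, and $\nabla\Psi(x)=x^*$, which is Tweedie's formula (see Efron (2011)). The bounds $-E\|\xi\|^2/2\le\Psi(z)\le\|z\|^2/2$ ensure integrability below. By convexity,
$$\langle x^*,\pm\tilde\xi-\xi\rangle\le\Psi(\pm\tilde\xi+\delta)-\Psi(\xi+\delta).$$
Since $\pm\tilde\xi+\delta$ has the law of $\pm x$, taking expectations and using Jensen's inequality gives
$$\pm C-V_x\le E\log\{f(\pm x)/f(x)\}\le0.$$
Thus $|\rho|\le1$. Interchanging $x$ and $y$ gives the other half of (2.4).

(b) Shifting the signal by a constant vector merely shifts both posterior means, so we may construct it without centering. With $m(u)=E(x^*\mid\xi=u)$, exchangeability gives
$$V_x-C=\tfrac12E\langle m(\xi)-m(\tilde\xi),\,\xi-\tilde\xi\rangle. \tag{A.6}$$

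Now let $f$ denote the density of $\delta_1$, and put $\psi=-f'/f$ and $I=E\psi^2(\delta_1)$. Consider the signal law $\pi_0$ on the points $(a,a)$ and $(0,0)$ with odds $w$, where $a,w>0$. Its likelihood ratio is $L_a(z)=\prod_{i=1}^2f(z_i-a)/f(z_i)$. The expectation of its posterior mean at the input $u+\delta$ is
$$m_0(u)=\phi(u)\,(a,a),\qquad \phi(u)=E\,\frac{wL_a(u+\delta)}{1+wL_a(u+\delta)},$$
which is continuous on $\mathbb R^2$. We claim that, for some $a,w,u,\tilde u$,
$$\langle m_0(u)-m_0(\tilde u),\,u-\tilde u\rangle<0. \tag{A.7}$$

Suppose not. Then $\phi(u)\ge\phi(\tilde u)$ whenever $u_1+u_2>\tilde u_1+\tilde u_2$. By continuity, $\phi(u)$ depends only on $u_1+u_2$. This holds for every $w$, so by uniqueness of the Stieltjes transform the law of $L_a(u+\delta)$ depends only on $u_1+u_2$. Letting $a\to0$ in $a^{-1}\log L_a$, we find that the same is true of
$$\psi(u_1+\delta_1)+\psi(u_2+\delta_2).$$
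Taking $u_2=-u_1$ shows that the sum, and hence each of its independent terms, is square integrable.

Let $\mu(z)$ and $\tau(z)$ be the mean and variance of $\psi(z+\delta_1)$, so that $\mu(0)=0$ and $\tau(0)=I$. The functions $\mu$ and $\tau-I$ are additive and measurable, hence linear. As $\tau\ge0$, we get $\tau\equiv I$ and $\mu(z)=cz$ for some $c$. Since $\mu(z)=\int\psi(x)f(x-z)\,dx$, Fubini's theorem gives
$$\mu(z_2)-\mu(z_1)=\int_{z_1}^{z_2}E\{\psi(z+\delta_1)\psi(\delta_1)\}\,dz.$$
So the integrand equals $c$ for almost every $z$.

As $z\to0$, $\psi(z+\delta_1)\to\psi(\delta_1)$ pointwise and the second moments converge, so the convergence holds in $L^2$. Hence $c=I$. For almost every $z$, the variance of $\psi(z+\delta_1)-\psi(\delta_1)$ is then $2I-2c=0$. Since $f>0$ and $\psi$ is continuous, $\psi(x+z)-\psi(x)=Iz$ for all $x$ and $z$. Thus $f$ is normal, a contradiction. This proves (A.7).

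By continuity, we may move $u$ and $\tilde u$ so that the segment between them avoids the two atoms of $\pi_0$. Cut the segment into many equal pieces. By telescoping, (A.7) holds for the endpoints of one piece. We may thus assume that $\kappa=\|u-\tilde u\|$ is less than one tenth of every other distance among the four points.

Add $u$ and $\tilde u$ to $\pi_0$ as atoms of small mass. By bounded convergence, (A.7) persists for the function $m$ of the new law. Let the $\varepsilon_i$ be uniform on $[-\kappa,\kappa]$. Then $\xi\neq\tilde\xi$ has positive probability, and on this event $\{\xi,\tilde\xi\}=\{u,\tilde u\}$. By (A.6), $C>V_x$. ∎

### A.4. Proof of Theorem 4

(a) The upper bound is Theorem 3(a). On the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $\xi$, define
$$Af=E\{E(f\mid x)\mid\xi\},\qquad Bf=E\{E(f\mid y)\mid\xi\}.$$
These are the self-adjoint operators of data augmentation (Liu, Wong and Kong (1994)). Let $\theta$ be the function $\xi$, scaled to unit norm. By conditional independence,
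$$\rho=\langle A\theta,B\theta\rangle/\langle\theta,A\theta\rangle.$$
We have $\langle f,Af\rangle=E\|E(f\mid x)\|^2$, and similarly for $B$. When $t\ge s$, adding independent normal noise to $y$ produces a variable $\tilde x$ such that $(\xi,\tilde x)$ has the law of $(\xi,x)$. Hence $0\preceq A\preceq B\preceq I$, where $I$ is now the identity. With $a=s/(1+s)$, the Cauchy–Schwarz inequality gives
$$\langle f,Af\rangle\ge(E\,f'x)^2/E\|x\|^2=a\langle f,\theta\rangle^2. \tag{A.8}$$

Let $\nu$ be the spectral measure of $A$ at $\theta$, a probability measure on $[0,1]$. For $\kappa>0$, put $J_\kappa=\int(\lambda+\kappa)^{-1}d\nu$. Taking $f=(A+\kappa)^{-1}\theta$ in (A.8) gives $aJ_\kappa^2\le J_\kappa$. Letting $\kappa\downarrow0$,
$$\int\lambda^{-1}\,d\nu\le1/a. \tag{A.9}$$

Put $D=B-A$, so that $0\preceq D\preceq I-A$. By polarization,
$$4a\langle A\theta,D\theta\rangle=\langle(A+a)\theta,D(A+a)\theta\rangle-\langle(A-a)\theta,D(A-a)\theta\rangle\ge-\int(1-\lambda)(\lambda-a)^2d\nu.$$
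Combining this with (A.9), we get
$$
\begin{aligned}
\langle A\theta,B\theta\rangle-a\langle\theta,A\theta\rangle
&\ge\int\Big\{\lambda(\lambda-a)-\frac{(1-\lambda)(\lambda-a)^2}{4a}+a^3\Big(\frac1\lambda-\frac1a\Big)\Big\}d\nu\\
&=\int\frac{(\lambda-a)^2\{(\lambda+2a)^2-\lambda\}}{4a\lambda}\,d\nu .
\end{aligned}
$$
If $s\ge1/7$, then $a\ge1/8$ and $(\lambda+2a)^2\ge8a\lambda\ge\lambda$. Hence $\rho\ge a$.

For any $s$, (A.8) gives $\|A\theta\|^2\ge\langle\theta,A\theta\rangle^2\ge a\langle\theta,A\theta\rangle$. So $\rho\ge a$ whenever $\langle A\theta,D\theta\rangle\ge0$. If $t=s$, this holds because $D=0$.

If $\xi$ has independent coordinates in an orthonormal basis, the posterior means act coordinatewise in that basis. It then suffices to check that $\langle A\theta,D\theta\rangle\ge0$ for $d=1$. In that case this quantity is a positive multiple of
$$E\operatorname{cov}\big[E\{m(\xi)\mid y\},\,E(\xi\mid y)\ \big|\ \tilde x\big].$$
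The normal family has monotone likelihood ratios, so $m$ is nondecreasing and both arguments are nondecreasing functions of $y$. Their conditional covariance is therefore nonnegative.

Finally, an i.i.d. normal signal has $x^*=sx/(1+s)$ and $y^*=ty/(1+t)$, so $\rho=t/(1+t)$.

(b) Since $C$ is symmetric in the two series, we may assume that $q>1$, $\sigma_\delta^2=1$ and $\sigma_\varepsilon^2=1/q$. We again construct an uncentered signal, for which $C$ is the sum of the coordinatewise covariances. We first obtain a negative covariance when the second observer is given an extra label. We then write the label into the signal so that only the second observer can read it.

*Step 1.* For small $h,\omega>0$, let $V$ take each value in $\mathcal W=\{1/h,\,h,\,-2h\}$ with probability $\omega$, and the value $0$ otherwise. Let $L$ be the indicator of $V\in\{h,-2h\}$. Put $x_0=V+\delta_0$ and $y_0=V+\varepsilon_0$. Let $m(v)$ and $\bar m(v)$ be the conditional means, given $V=v$, of $E(V\mid x_0)$ and $E(V\mid y_0,L)$. Then
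$$C_0:=\operatorname{cov}\{E(V\mid x_0),E(V\mid y_0,L)\}=E[\{m(V)-EV\}\,\bar m(V)].$$
As $\omega\to0$, Bayes' formula and dominated convergence give
$$\{m(v)-EV\}/\omega\to k(v)=\sum_{w\in\mathcal W}w(e^{wv}-1),$$
and $k(0)=0$. In the same way $\bar m(0)$ and $\bar m(1/h)$ are $O(\omega)$, while $\bar m(h)$ and $\bar m(-2h)$ do not depend on $\omega$. Hence
$$C_0/\omega^2\to k(h)\bar m(h)+k(-2h)\bar m(-2h).$$
Now let $h\to0$. Then $hk(h)\to e-1$ and $hk(-2h)\to e^{-2}-1$. The observation $y_0$ ceases to distinguish $h$ from $-2h$, so $\bar m(h)/h$ and $\bar m(-2h)/h$ tend to $-1/2$. The displayed limit thus tends to $-(e+e^{-2}-2)/2<0$. Fix $h$ and $\omega$ with $C_0<0$.

*Step 2.* We use the detection threshold for a single spike (Burnashev and Begmatov (1990)), and prove what we need. Fix $r\in(1,q)$. Let $J$ be independent and uniform on $\{1,\dots,K\}$, and put $b=(2r^{-1}\log K)^{1/2}$. Define $\xi\in\mathbb R^{K+1}$ by
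$$\xi_0=V,\qquad\xi_j=bL\,1\{J=j\},\quad1\le j\le K.$$
We show that $C\to C_0$ as $K\to\infty$.

With probability tending to one, $L$ equals the indicator of $\max_{j\ge1}y_j>b(r/q)^{1/2}$. Also $E(V\mid y)=E\{E(V\mid y_0,L)\mid y\}$. Hence $E(V\mid y)-E(V\mid y_0,L)\to0$ in $L^2$.

Put $\Lambda_j=\exp(bx_j-b^2/2)$. The likelihood ratio of $(x_1,\dots,x_K)$ for $L=1$ against $L=0$ is $\bar\Lambda=K^{-1}\sum_j\Lambda_j$. Choose $\lambda\in(0,1)$ with $1+\lambda<r$, and put $\gamma=\lambda\{1-(1+\lambda)/r\}>0$. Then
$$E(\Lambda_1^{1+\lambda}\mid L=0)=E(\Lambda_J^\lambda\mid L=1)=K^{\lambda-\gamma}.$$
The inequality of von Bahr and Esseen (1965) states that $E|\sum Z_j|^{1+\lambda}\le2\sum E|Z_j|^{1+\lambda}$ for independent centered $Z_j$. It gives $E(|\bar\Lambda-1|^{1+\lambda}\mid L=0)\to0$. The two laws of $(x_1,\dots,x_K)$ therefore merge in total variation, and $\bar\Lambda\to1$ in probability under both. By Bayes' formula and the boundedness of $V$, $E(V\mid x)-E(V\mid x_0)\to0$ in $L^2$. So coordinate $0$ contributes $C_0+o(1)$ to $C$.

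For the other coordinates, let $O=\Pr(L=1\mid x_0)/\Pr(L=0\mid x_0)$. It is at most a constant times $e^{hx_0}+e^{-2hx_0}$, so it has all moments. Bayes' formula gives
$$\Pr(L=1,J=j\mid x)\le\min(1,O\Lambda_j/K)\le(O\Lambda_j/K)^\lambda.$$
Since $O$ and $\Lambda_J$ are independent given $L=1$,
$$\sum_{j\ge1}E(x_j^*)^2=\sum_{j\ge1}E(x_j^*\xi_j)\le b^2K^{-\gamma}E(O^\lambda\mid L=1).$$
Also $\sum_{j\ge1}E(y_j^*)^2\le b^2$. By the Cauchy–Schwarz inequality, the contribution of these coordinates to $C$ is at most a constant times $b^2K^{-\gamma/2}$ in absolute value, which tends to zero. Thus $C<0$ for large $K$. ∎
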